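# Extremal statistics of an accelerating interface and watermelons with a non-integer number of walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polynuclear growth model in droplet geometry when the nucleation rate on a terrace of height $h$ is $2(p+h)$, with $p>0$ real. We prove that the deviation of the interface from its parabolic limit shape, divided by $2t$, converges almost surely and uniformly to a random curve. For integer $p$, this curve is distributed as the top path of $p$ non-intersecting Brownian bridges. The finite-$p$ law of the maximum and its position, which Rambeau and Schehr proposed as an approximation for curved interfaces, is therefore the exact limit law for the largest deviation in this model. For non-integer $p$, the model constructs the top path (and only the top path) of a watermelon with $p$ walkers. We show that its law is given by Fredholm determinants continued from integer $p$, and that it obeys the recursion and the one-point composition law of Brownian last passage percolation. We also compute the joint density of its maximum and the position of the maximum for every real $p>0$.

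## Introduction

An interface grown from a seed in $1+1$ dimensions is curved, and two of its simplest observables are the height and position of its highest point. In the Kardar-Parisi-Zhang (KPZ) class, these are also the ground state energy and the endpoint of a directed polymer with one free end. The standard example is the polynuclear growth (PNG) droplet, whose fluctuations converge to the Airy$_2$ process minus a parabola [2,3]. The same process describes, as $p\to\infty$, the top path of a $p$-watermelon, that is, of $p$ standard Brownian bridges on $[0,1]$ conditioned not to meet.

Rambeau and Schehr [1] computed the joint density $P_p(M,\tau_M)$ of the maximum of a $p$-watermelon and its position, and used it to approximate the PNG droplet. The limit $p\to\infty$ has since been obtained [4–6], and the maximum at finite $p$ has been related to real Wishart matrices [7]. In these works the droplet and the watermelon meet only at $p=\infty$. Finitely many vicious walkers do arise in last passage percolation across $p$ rows [8–10], but there $p$ must be an integer.

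Here we show that one change in the PNG rules makes the correspondence exact at each finite $p$, and gives it a meaning for all real $p$. At time $0$ an island of height $0$ starts to spread from the origin at unit speed. New islands of unit thickness nucleate on top of existing ones, spread at unit speed, and merge when they meet. We take the nucleation rate, per unit length and unit time, to be
$$2\,(p+h)\quad\text{on a terrace of height } h ,$$
where $p>0$. Let $h(x,t)$, $|x|\le t$, be the height. Ordinary PNG is recovered as $p\to\infty$ if lengths and times are measured in units of $p^{-1/2}$.

**Theorem 1.** *Let $p>0$ be real. Almost surely there is a continuous function $Y_p$ on $[0,1]$, vanishing at both ends, such that*
$$\lim_{t\to\infty}\ \sup_{|x|\le t}\left|\frac{h(x,t)-(t^2-x^2)}{2t}-Y_p\Big(\frac{t+x}{2t}\Big)\right|=0 .\tag{1}$$
*If $p$ is an integer, $Y_p$ is distributed as the top path of the $p$-watermelon.*

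The rescaled fluctuations thus freeze in each sample. For $p=1$ they freeze into a Brownian bridge.

For non-integer $p$, Theorem 4 identifies $Y_p$ as the continuation of the top path in the number of walkers. Its existence does not follow from continuing the full ensemble. The weights of the discrete walkers contain a product $\prod(p+j-i)$ over the boxes $(i,j)$ of a Young diagram [10,11], and some of these are negative whenever $p$ is not an integer. At a single point, continuations in $p$ are known as Painlevé IV tau functions [12], and they arise for characteristic polynomials of Ginibre matrices [13]. We know of no earlier construction of a corresponding random curve. Theorem 5 extends the density of [1] to all real $p>0$.

Several ideas come from earlier work. Continuation in the number of walkers by polynomiality is a method of Borodin and Olshanski [11]. The rank-one mechanism in Proposition 2 was used for constant-rate PNG by Matetski, Quastel and Remenik [14], and solvable updates with position-dependent probabilities occur in shuffling algorithms [15]. Our hitting kernels follow [14,16], and the passage to the position of the maximum follows [4]. Saturation of KPZ fluctuations under a time-dependent noise was found in [17].

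## Method

**Chains.** Put $u=t+x$ and $v=t-x$, so that $du\,dv=2\,dx\,dt$. Write $\prec$ and $\preceq$ for the strict and weak coordinatewise orders. Let $\Pi_k$, $k\ge1$, be independent Poisson processes on the quadrant, with intensities $p+k-1$. A point of $\Pi_k$ nucleates an island if the height there is $k-1$, and is ignored otherwise. Then $h(x,t)=L_p(u,v)$, where $L_p(w)$ is the largest $n$ for which there is a chain
$$z_1\prec\dots\prec z_n\preceq w,\qquad z_k\in\Pi_k .$$
The mean number of such chains is $p(p+1)\cdots(p+n-1)(uv)^n/n!^2$, so $L_p$ is finite. Adding points can only create chains, so $L_p$ increases stochastically with $p$. Its law is invariant under the boosts $(u,v)\mapsto(\lambda u,v/\lambda)$.

**Continuation in $p$.** Consider an event determined by finitely many $\Pi_k$ in a bounded box. Stretching its definition by a factor $\lambda$ along the $u$ axis amounts to multiplying all intensities by $\lambda$. Given the numbers of points, its probability depends on neither $\lambda$ nor $p$. Summing over these numbers gives the following property.

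> **(C)** The probability is an entire function of $\lambda$ whose Taylor coefficients are polynomials in $p$.

Two functions with property (C) that agree for positive integers $p$ agree for all $p>0$. The same holds with several independent models and several parameters.

**Exact mapping at finite time.** Let $p$ be an integer. Let $N_1(w),\dots,N_p(w)$ count the points of $p$ independent unit Poisson processes in the rectangle $[0,w]$, and put $\Delta(w)=\prod_{i<k}(N_k(w)-N_i(w))$.

**Proposition 2.** *Let $p$ be a positive integer, and let $w_j=(u_j,v_j)$ with $0<u_1<\dots<u_J$ and $v_1\ge\dots\ge v_J>0$. For integers $n_j\ge0$,*
$$\mathbb P\big(L_p(w_j)\le n_j\ \forall j\big)=\frac{\mathbb E\big[\Delta(w_1)\Delta(w_J);\ N_i(w_j)\le n_j+p-1\ \forall i,j\big]}{(u_1v_J)^{p(p-1)/2}\prod_{i=1}^p i!}.\tag{2}$$

*Proof.* We first write the right side as a determinant. On power series in $\zeta$, let $\partial=d/d\zeta$, and let $Q_n$ keep the monomials of degree at most $n+p-1$. For $n'\ge n$,
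$$Q_ne^{a\zeta}=Q_ne^{a\zeta}Q_{n'},\qquad e^{b\partial}Q_n=Q_{n'}e^{b\partial}Q_n .\tag{3}$$

Take a rectangular grid that contains the axes and has the $w_j$ as vertices, with $O(1/\epsilon)$ lines and spacings at most $\epsilon$. Let $\gamma$ be a grid path from $(0,v_1)$ to $(u_J,0)$ with steps right and down, and let $|\gamma|$ be the area below it. Let $g\le\bar n:=\max n_j$ be an integer function on its vertices. Following $\gamma$, apply $Q_{g(w)}$ at each vertex $w$, $e^{a\zeta}$ on a horizontal edge of length $a$, and $e^{b\partial}$ on a vertical edge of length $b$. Call the product $W$, and define the $p\times p$ determinant
$$\Phi(\gamma,g)=\det\big[e^{-|\gamma|}Q_0WQ_0\big].$$

Suppose that $\gamma$ bounds $\bigcup_j[0,w_j]$, with $g=n_j$ at $w_j$ and $g=\bar n$ elsewhere. By (3),
$$\Phi=\det\big[e^{-|\gamma|}Q_0e^{v_J\partial}Q_{n_J}e^{(u_J-u_{J-1})\zeta}e^{(v_{J-1}-v_J)\partial}Q_{n_{J-1}}\cdots Q_{n_1}e^{u_1\zeta}Q_0\big].\tag{4}$$
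Encode a signed distribution $\mu$ of $N_1(w_j)$ by $\sum_i\mu(i)(\zeta/v_j)^i$. In passing from $w_{j-1}$ to $w_j$, the loss of points acts as $e^{(v_{j-1}-v_j)\partial}$, and the gain acts as $e^{(u_j-u_{j-1})(\zeta-v_j)}$. For $0\le i,k<p$, the entry $(i,k)$ in (4) is therefore
$$\frac{k!}{u_1^{k}v_J^{i}}\ \mathbb E\Big[\binom{N_1(w_J)}{i}\binom{N_1(w_1)}{k};\ N_1(w_j)\le n_j+p-1\ \forall j\Big].$$
By the Cauchy-Binet identity, (4) equals the right side of (2).

We now remove the cells below $\gamma$ one at a time. Let $w$ be a vertex where $\gamma$ turns from right to down, with neighbours $w',w''$ on $\gamma$. Let $a\times b$ be the cell with upper right corner $w$, and suppose $n=g(w)\ge0$. On the range of $Q_n$, the compressions of $\partial$ and $\zeta$ have commutator
$$Q_n-(p+n)E,\qquad E=Q_n-Q_{n-1}.$$
The coefficient $p+n$ is exactly the intensity of $\Pi_{n+1}$. With $G_n=Q_ne^{a\zeta}e^{b\partial}Q_n$ and $\pi_n=1-e^{-(p+n)ab}$, we get
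$$e^{-ab}e^{b\partial}Q_ne^{a\zeta}=G_n-\pi_nE+O(\epsilon^3).$$
Since $E$ has rank one, the determinant is affine in its coefficient. Moreover $G_n-E=G_{n-1}+O(\epsilon)$. Hence
$$\Phi(\gamma,g)=(1-\pi_n)\,\Phi(\gamma^-,g_n)+\pi_n\,\Phi(\gamma^-,g_{n-1})+O(\epsilon^3).\tag{5}$$
Here $\gamma^-$ passes below the cell. The function $g_k$ equals $\min(g,k)$ at $w'$ and $w''$, equals $\bar n$ at the new vertex, and equals $g$ elsewhere. The error is uniform, because all matrices have bounded size and $\gamma$ has bounded length.

Define $\hat L=0$ on the axes. At any other vertex $w$, let $k$ be the larger value of $\hat L$ at the left and lower neighbours. Set $\hat L(w)=k+1$ if $\Pi_{k+1}$ meets the cell of $w$, and $\hat L(w)=k$ otherwise. Conditioning on whether $\Pi_{n+1}$ meets the cell shows that $\mathbb P(\hat L\le g\text{ on }\gamma)$ satisfies (5) with no error.

This probability and $\Phi$ both vanish if $g$ is negative somewhere. They both equal $1$ if $g\ge0$ and $\gamma$ follows the axes, since the matrix is then a product of two unipotent matrices. There are $O(\epsilon^{-2})$ cells, so they always differ by $O(\epsilon)$.

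Finally, with probability tending to one, no two points of $\Pi_1\cup\dots\cup\Pi_{\bar n+1}$ share a row or column of the grid. In that case $\min(\hat L,\bar n+1)=\min(L_p,\bar n+1)$ at all vertices. Letting $\epsilon\to0$ proves (2). ∎

By the Karlin-McGregor formula [18], (4) describes $p$ vicious walkers that start and end at $0,\dots,p-1$. They step up with weight $du$, and step down from site $i$ with weight $i\,|dv|$. For integer $p$ and every fixed $t$, the profile $h(\cdot,t)+p-1$ thus has the finite-dimensional laws of the top walker.

## Results for the growing interface

We now prove Theorem 1. Fix a real $p>0$ and put $\ell(u,v)=\sqrt{uv}$. For levels $k$ and $n$ with $2k\le n\le4k$, write $z\to w$ if there is a chain $z\prec z_{k+1}\prec\dots\prec z_n\preceq w$ with $z_i\in\Pi_i$. Set
$$d=\sqrt n-\sqrt k,\qquad \eta=k^{-1/7}.$$
The next lemma says that growth through high levels is almost deterministic.

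**Lemma 3.** *Let $k$ be large, $2k\le n\le 4k$ and $z\preceq w$. If $\ell(w-z)\le d-\eta$, then $\mathbb P(z\to w)\le e^{-k^{1/50}}$. If $\ell(w-z)\ge d+\eta$, then $\mathbb P(z\not\to w)\le e^{-k^{1/50}}$.*

*Proof.* By translation and boost invariance, $\mathbb P(z\to w)=\mathbb P(L_{p+k}(r,r)\ge n-k)$ with $r=\ell(w-z)$. By monotonicity we may take $r=d\mp\eta$ and replace $p+k$ by a neighbouring integer $q$.

Declare the vectors $\zeta^i/\sqrt{i!}$ orthonormal, so that $\zeta$ and $\partial$ are creation and annihilation operators. Then $\mathsf U=e^{-r^2/2}e^{r\zeta}e^{-r\partial}$ is unitary, and
$$\mathcal N_r:=\mathsf U\,\zeta\partial\,\mathsf U^*=(\zeta-r)(\partial-r).$$
Take (4) with $J=1$ and parameter $q$, and multiply by unipotent matrices on both sides. This gives
$$\mathbb P\big(L_q(r,r)<n-k\big)=\det\big[Q_0\mathsf U^*Q_{n-k-1}\mathsf UQ_0\big].$$
This is $\det(1-K)$ with $0\le K\le1$. It therefore lies between $1-\kappa$ and $e^{-\kappa}$, where
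$$\kappa=\operatorname{tr}K=\operatorname{tr}\big[\mathbf 1(\mathcal N_r<q)\,\mathbf 1(\mathcal N_0\ge n')\big],\qquad n'=n-k+q-1=n+O(1).$$

Let $r=d-\eta$. For $0<\beta<\alpha$,
$$\kappa\le e^{\alpha q-\beta n'}\operatorname{tr}\big[e^{-\alpha\mathcal N_r}e^{\beta\mathcal N_0}\big]=\frac{e^{\alpha q-\beta n'}}{1-e^{\beta-\alpha}}\exp\frac{2r^2}{\coth\frac\beta2-\coth\frac\alpha2}.$$
The trace is a Gaussian integral. Indeed, $(1-e^{-\alpha})e^{-\alpha\mathcal N_r}$ is a mixture of coherent states whose amplitude $A$ is complex Gaussian, with mean $r$ and variance $(e^\alpha-1)^{-1}$. In such a state, $e^{\beta\mathcal N_0}$ has mean $e^{(e^\beta-1)|A|^2}$.

Choose $\alpha=k^{1/6}/\sqrt k$ and $\beta=k^{1/6}/\sqrt n$. The total exponent is $-k^{1/6}(d^2-r^2)/d+O(1)$. Thus $\kappa\le Ck^{1/3}e^{-k^{1/42}}$, which gives the first bound.

Let $r=d+\eta$. In the orthonormal basis,
$$\mathcal N_rf(i)=(i+r^2)f(i)-r\sqrt i\,f(i-1)-r\sqrt{i+1}\,f(i+1).$$
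For $n'\le i\le n'+\eta\sqrt k$ we have $(\sqrt i-r)^2\le q-\eta\sqrt k$. This interval holds of order $k^{1/42}$ disjointly supported unit vectors $f$, each a fixed smooth bump dilated to width $k^{1/3}$. The second difference of $f$ has norm $O(k^{-2/3})$. So if $f$ is centred at $i_0$,
$$\big\|\big(\mathcal N_r-(\sqrt{i_0}-r)^2\big)f\big\|=O(k^{1/3})=o(\eta\sqrt k).$$
By the spectral theorem, $\|\mathbf 1(\mathcal N_r\ge q)f\|\to0$. Summing over the bumps gives $\kappa\ge k^{1/42}/C$, which gives the second bound. ∎

*Proof of Theorem 1.* Let $A_n=\{w:L_p(w)\ge n\}$. This set is closed, and $w\in A_n$ exactly when $z\to w$ for some $z\in A_k$.

*Step 1: a uniform form of Lemma 3.* Apply the lemma to all pairs in a grid of mesh $k^{-10}$ in $[0,2k^8]^2$. Rounding to this grid changes $\ell$ by $O(1/k)$, and the relation $z\to w$ is monotone in both points. By the Borel-Cantelli lemma, almost surely, for all large $k$, all $n\in[2k,4k]$ and all $z\preceq w$ in $[0,2k^8]^2$,
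$$\ell(w-z)\ge d+2\eta\ \Longrightarrow\ z\to w\ \Longrightarrow\ \ell(w-z)\ge d-2\eta .\tag{6}$$

Placing $n$ equal boxes along the diagonal of $[0,w]$ gives $\mathbb P(w\notin A_n)\le ne^{-p\ell(w)^2/n^2}$. So, almost surely for large $k$, the set $A_{4k}$ contains the three points $(k^{-1},k^5)$, $(k^2,k^2)$ and $(k^5,k^{-1})$.

*Step 2: construction of $Y_p$.* For $\tau\in[0,1]$ put
$$\langle w,\tau\rangle=(1-\tau)u+\tau v,\qquad c=2\sqrt{\tau(1-\tau)},\qquad \Sigma_n(\tau)=\inf_{w\in A_n}\langle w,\tau\rangle .$$
We have $\langle w,\tau\rangle\ge c\,\ell(w)$, with equality when $w$ is proportional to $(\tau,1-\tau)$. We claim that for large $k$ and $2k\le n\le 4k$,
$$|\Sigma_n-\Sigma_k-cd|\le2\eta\quad\text{on }[0,1].\tag{7}$$

Within $k^{-6}$ of either end, the points of Step 1 give $0\le\Sigma_k\le\Sigma_n\le2/k$, and (7) follows. Elsewhere we use $\Sigma_n\le k^2$, which shows that both infima are attained in $[0,k^8]^2$. The second implication in (6), applied to a minimizer for $\Sigma_n$, gives $\Sigma_n\ge\Sigma_k+c(d-2\eta)$. For the reverse bound, start at a minimizer for $\Sigma_k$ and add a vector of direction $(\tau,1-\tau)$ with $\ell=d+2\eta$. The endpoint stays in $[0,2k^8]^2$, so it lies in $A_n$ by (6). This proves (7).

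The errors $\eta$ are summable over $k=2^j$. Hence $c\sqrt n-\Sigma_n$ converges uniformly on $[0,1]$, and we call the limit $Y_p$. Each $\Sigma_n$ is concave and upper semicontinuous, hence continuous. So $Y_p$ is continuous, and it vanishes at both ends.

*Step 3: convergence of the height.* Let $w=(u,v)$ with $u+v=2t$, and put $\tau=u/2t$, so that $c=\ell(w)/t$. Let $k$ be the least power of two with $k^8\ge2t$. Fix $\delta>0$ and assume first that $u,v\ge\delta$. Then $c^2t\ge\delta$. Since $Y_p$ vanishes at the ends,
$$\frac{|Y_p(\tau)|+o(1)}{c^2t}\longrightarrow0\tag{8}$$
uniformly in such $w$ as $t\to\infty$. All errors below are uniform in the same sense.

Let $\ell^*=\max\{\ell(w-z):z\in A_k,\ z\preceq w\}$. From $c\,\ell(w-z)\le\langle w-z,\tau\rangle$ we get $c\,\ell^*\le c\,\ell(w)-\Sigma_k$.

For a lower bound, let $z=(z',z'')$ be a minimizer for $\Sigma_k(\tau)$, and put $\theta=\Sigma_k/(c^2t)$. Then $z'/u+z''/v=2\theta$. Since $\Sigma_k=c\sqrt k-Y_p+o(1)$, (8) gives $\theta\to0$ and $\theta\Sigma_k\to0$. Thus $z\preceq w$, and
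$$\ell(w-z)\ge\ell(w)\sqrt{1-2\theta}\ge\ell(w)(1-\theta-2\theta^2).$$
It follows that
$$c\,\ell^*=c\,\ell(w)-\Sigma_k+o(1),\qquad \ell^*/\sqrt k\to\infty .$$

For any $n\ge2k$, iterate (6) through the levels $k,2k,4k,\dots,n$, with the last ratio in $[2,4]$. Split a straight segment for one implication, and use the superadditivity of $\ell$ for the other. This yields
$$\ell^*\ge\sqrt n-\sqrt k+C\eta\ \Longrightarrow\ w\in A_n\ \Longrightarrow\ \ell^*\ge\sqrt n-\sqrt k-C\eta .$$
Hence $\sqrt{L_p(w)}=\sqrt k+\ell^*+O(\eta)$, and so $c\,(\sqrt{L_p}-\ell)=Y_p(\tau)+o(1)$ at $w$. Using (8) once more,
$$\frac{L_p-uv}{2t}=c\,(\sqrt{L_p}-\ell)+\frac{(\sqrt{L_p}-\ell)^2}{2t}=Y_p(\tau)+o(1).$$

If $u<\delta$, then $0\le L_p(w)\le L_p(\delta,2t)=2\delta t+o(t)$, while $Y_p(\tau)\to0$. The case $v<\delta$ is symmetric. Letting $\delta\to0$ proves (1).

*Step 4: integer $p$.* Take $w_j=2t(\tau_j,1-\tau_j)$ in (2). The variables $(N_i(w_j)-u_jv_j)/2t$ converge in law, with all moments, to the values at $\tau_j$ of $p$ independent Brownian bridges. So $\mathbb P(Y_p(\tau_j)\le g_j\ \forall j)$ is the probability that all these bridges lie below the $g_j$, reweighted by their Vandermonde determinants at $\tau_1$ and $\tau_J$.

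The Karlin-McGregor density of the watermelon contains the same two Vandermonde determinants and Gaussian end factors, with a determinant of heat kernels between consecutive times. Expanding the latter determinants and relabelling the walkers gives the same expression. ∎

## Results for a real number of vicious walkers

It is convenient to change from bridges to Brownian motions by setting
$$\Lambda_p(s)=(1+s)\,Y_p\Big(\frac s{1+s}\Big),\qquad s\ge0 .$$
For integer $p$, this is the top path of Dyson's Brownian motion. By (1) at the points $(Vs,V)$ and boost invariance, as $V\to\infty$,
$$V^{-1}\big(L_p(V^2s,1)-V^2s\big)\longrightarrow\Lambda_p(s)\quad\text{in law, uniformly on compact sets.}\tag{9}$$

Define
$$\phi_s(\xi)=\int_{\operatorname{Re}\omega=\nu}\frac{d\omega}{2\pi i}\,\omega^{p}e^{s\omega^2/2-\xi\omega},\qquad \psi_s(\xi)=\int_\Gamma\frac{dz}{2\pi i}\,z^{-p}e^{\xi z-sz^2/2}.$$
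Here $\nu>0$ and powers are principal. The contour $\Gamma$ comes from $-\infty$ below the cut, circles the origin counterclockwise, and returns above the cut. For integer $p$, $\psi_s$ is a Hermite polynomial and $\phi_s$ is a Hermite polynomial times a Gaussian.

Determinants of kernels are understood as Fredholm series, on $(0,\infty)$ unless stated otherwise. Our kernels obey bounds $Ce^{-\alpha y+\alpha'y'}$ with $\alpha>\alpha'$. By Hadamard's inequality the series then converge, and pointwise convergence under a common bound implies convergence of the determinants.

**Theorem 4.** *Let $p,q>0$ be real, and let $B$ be a standard Brownian motion.*

*(a) Let $g$ be continuous on a compact set $I\subset(0,\infty)$. Put $a=\min I$ and $\sigma=\inf\{s\in I:B_s>g(s)\}$. Then $\mathbb P(\Lambda_p\le g\text{ on }I)=\det(1-H)$, where*
$$H(y,y')=\int_{\mathbb R}d\xi\ \phi_a(\xi+y)\,\mathbb E\big[\psi_\sigma(B_\sigma+y');\,\sigma<\infty\,\big|\,B_a=\xi\big].\tag{10}$$

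*(b) Let $\Lambda_p$, $B$ and a copy $\Lambda'_q$ of $\Lambda_q$ be independent. Then*
$$\Lambda_{p+1}(s)\overset{d}{=}\max_{0\le r\le s}\big[\Lambda_p(r)+B_s-B_r\big]\quad\text{as processes in }s,\tag{11}$$
$$\Lambda_{p+q}(s)\overset{d}{=}\max_{0\le r\le s}\big[\Lambda_p(r)+\Lambda'_q(s-r)\big]\quad\text{for each fixed }s.\tag{12}$$

For example, $p=q=\frac12$ in (12) writes a Gaussian variable as the maximum of a sum of two independent "half walkers".

*Proof of (a). Step 1: a finite-time formula.* Take $v_j=1$ in Proposition 2. Define $\hat\phi$ and $\hat\psi$ by the following expansions in $|\zeta|>1$:
$$(1-\zeta^{-1})^{p}e^{u(\zeta-1)}=\sum_{i\in\mathbb Z}\hat\phi_u(i)\zeta^i,\qquad (1-\zeta^{-1})^{-p}e^{-u(\zeta-1)}=\sum_{i\in\mathbb Z}\hat\psi_u(i)\zeta^{-i}.$$
Let $S$ be a Poisson walk of unit rate, and let $\hat\sigma$ be the first $u_j$ with $S_{u_j}>n_j$. For integers $y,y'\ge0$ put
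$$\hat H(y,y')=\sum_{k\ge0}(-1)^k\binom pk\,\mathbb E\big[\hat\psi_{\hat\sigma}(S_{\hat\sigma}+y');\,\hat\sigma<\infty\,\big|\,S_0=-y-k\big].$$
We claim that, for every real $p>0$,
$$\mathbb P\big(L_p(u_j,1)\le n_j\ \forall j\big)=\det(1-\hat H)_{y,y'\in\mathbb Z_{\ge0}}.\tag{13}$$

Replace $u_j$ by $\lambda u_j$, with $\lambda$ complex and bounded. Then $|\hat\psi_{\lambda u}(i)|\le C(1+i)^p$ for $i\ge0$. The $k$th term of $\hat H$ requires at least $y+k+1$ jumps of $S$. Consequently $|\hat H(y,y')|\le(1+y')^pC^{y+1}/y!$, and the $k$th term is divisible by $\lambda^{y+k+1}$. So the determinant is entire in $\lambda$, and each Taylor coefficient is a finite sum of polynomials in $p$. Both sides of (13) have property (C), and it suffices to treat integer $p$.

Put $\mathsf E_u=e^{u(\zeta-1)}$ and $u_0=0$. Decomposing according to the first violated constraint gives
$$Q_{n_J}\mathsf E_{u_J-u_{J-1}}\cdots Q_{n_1}\mathsf E_{u_1}=\mathsf E_{u_J}(1-\mathsf T),$$
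$$\mathsf T=\sum_j\mathsf E_{-u_j}(1-Q_{n_j})\mathsf E_{u_j-u_{j-1}}Q_{n_{j-1}}\cdots \mathsf E_{u_1}.$$
The operator $Q_0e^\partial$ records the first $p$ Taylor coefficients at $\zeta=1$, and $\mathsf E_{u_J}$ acts unipotently on these. So (4) equals $\det(1-\mathsf R\mathsf T)$ on polynomials of degree less than $p$, where $\mathsf R$ is the remainder modulo $(\zeta-1)^p$.

On entire functions, $\mathsf R=(\zeta-1)^pP_-(\zeta-1)^{-p}$, where $P_-$ keeps the negative powers in $|\zeta|>1$. Extend $\mathsf T$ to Laurent series by letting each $Q_n$ keep all negative powers. Its values are still entire functions. The operator
$$P_-(\zeta-1)^{-p}\,\mathsf T\,(\zeta-1)^p$$
therefore has range in the $p$-dimensional space $\{f/(\zeta-1)^p:\deg f<p\}$, on which it is conjugate to $\mathsf R\mathsf T$. It sends $\zeta^{-1-y}$ to $\sum_{y'}\hat H(y,y')\zeta^{-1-y'}$. This proves (13).

*Step 2: the limit.* Let $I=\{s_1<\dots<s_J\}$, $u_j=V^2s_j$ and $n_j=\lfloor u_j+Vg(s_j)\rfloor$. For $u=V^2s$ and $i=u+V\xi$ we have, locally uniformly in $\xi$,
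$$V^{1+p}\hat\phi_u(i)\to\phi_s(\xi),\qquad V^{1-p}\hat\psi_u(i)\to\psi_s(\xi).$$
The first quantity is bounded by $Ce^{-3\xi}$ for all $\xi$. The second is bounded by $Ce^{2\xi}$ when $\xi$ is bounded below.

To see this for $\hat\phi$, put $\zeta=e^{\omega/V}$ in Cauchy's formula, with $\omega=3+i\theta$ and $|\theta|\le\pi V$. The rescaled integrand converges, and it is at most $C|\omega|^pe^{-3\xi-2s\theta^2/\pi^2}$.

For $\hat\psi$, collapse the contour onto the cut $[0,1]$ and put $\zeta=1+z/V$. This gives
$$V^{1-p}\hat\psi_u(i)=\int\frac{dz}{2\pi i}\,z^{-p}(1+z/V)^{i+p-1}e^{-uz/V},$$
along $\Gamma$ with unit radius, truncated at $-V$. On the circle the integrand is at most $Ce^{2\xi}$. On the cut it is at most $e^{C|z|-sz^2/4}$, because $\log(1+z/V)\le z/V-z^2/2V^2$ there.

By the Markov property at $u_1$,
$$\hat H(y,y')=\sum_i\hat\phi_{u_1}(i+y)\,\mathbb E\big[\hat\psi_{\hat\sigma}(S_{\hat\sigma}+y');\,\hat\sigma<\infty\,\big|\,S_{u_1}=i\big].$$
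The rescaled walk $\tilde S=(S_u-u)/V$ converges to $B$, with bounded exponential moments. At $\hat\sigma$ it exceeds $\min g$. So, if it starts from $\xi$,
$$\mathbb E\big[e^{2\tilde S_{\hat\sigma}};\hat\sigma<\infty\big]\le C\min(e^{2\xi},e^{4\xi}).$$
Therefore $V\hat H(\lfloor Vy\rfloor,\lfloor Vy'\rfloor)\to H(y,y')$, under the bound $Ce^{-3y+2y'}$. The limiting determinant is continuous in the values $g(s_j)$, so (9) proves (a) for finite $I$.

For general $I$, take increasing finite subsets that contain $a$ and have dense union. Their hitting times decrease to $\sigma$, the same bounds hold, and $\Lambda_p$ is continuous. This proves (a).

*Proof of (b).* For integer $p$ and $v_j=1$, (4) describes $p$ Poisson walks started from $0,\dots,p-1$ and conditioned never to collide, in the sense of the Doob transform by the Vandermonde determinant. O'Connell and Yor [9] proved that the top walk, minus $p-1$, has the law of the process
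$$u\mapsto\max_{0=r_0\le\dots\le r_p=u}\ \sum_{i=1}^p\big(S^{i}_{r_i}-S^{i}_{r_{i-1}}\big),$$
where the $S^i$ are independent unit Poisson processes. Splitting off the last walk, or splitting off the last $q$ walks and reversing their time, gives
$$L_{p+1}(u,1)\overset d=\max_{r\le u}\big[L_p(r,1)+S_u-S_r\big],\qquad L_{p+q}(u,1)\overset d=\max_{r\le u}\big[L_p(r,1)+L'_q(u-r,1)\big].$$
For integers $p$ and $q$, the first identity holds as processes and the second for fixed $u$. The distribution functions involved have property (C), so both identities hold for all real $p,q>0$. Now apply (9). ∎

## Application to extremal statistics

Let $M(t)$ be the maximum of $h(x,t)-(t^2-x^2)$ over $|x|\le t$, and let $X_M(t)$ be any point where it is attained. For $m>0$ put
$$H_m(y,y')=\int_\Gamma\frac{dz}{2\pi i}\Big(\frac{2m-z}{z}\Big)^{p}e^{2m(z-m)+zy'-(2m-z)y},\tag{14}$$
where $\Gamma$ now has radius $m/8$. With $g(s)=m(1+s)$, define the rank-one kernel
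$$R_{m,s}(y,y')=2\,(\phi_s'+m\phi_s)\big(g(s)+y\big)\ (\psi_s'-m\psi_s)\big(g(s)+y'\big).$$

**Theorem 5.** *Let $p>0$ be real. Almost surely, $Y_p$ attains its maximum $M_p>0$ at a unique point $\tau_p$, and*
$$\Big(\frac{M(t)}{2t},\ \frac{t+X_M(t)}{2t}\Big)\longrightarrow(M_p,\tau_p).$$
*For $m>0$ we have $\mathbb P(M_p\le m)=\det(1-H_m)$. The pair $(M_p,\tau_p)$ has density*
$$P_p(m,\tau)=\frac{\det(1-H_m+R_{m,s})-\det(1-H_m)}{(1-\tau)^3},\qquad s=\frac{\tau}{1-\tau}.\tag{15}$$
*For integer $p$, this is the joint density for the $p$-watermelon studied in [1].*

Rescaling and conjugating (14) gives a Hankel form of the law of the maximum:
$$\mathbb P(M_p\le m)=\det\big(1-b_p(y+y')\big)_{(m^2,\infty)},\qquad b_p(y)=\int_\Gamma\frac{dz}{2\pi i}\Big(\frac{2-z}{z}\Big)^pe^{y(z-1)},\tag{16}$$
with $\Gamma$ of radius less than $2$.

*Proof.* Fix $s_0>0$ and consider the barriers
$$g_\epsilon(s)=g(s)+\epsilon(s-s_0)_+,\qquad |\epsilon|\le m/2 .$$
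The event $\{M_p\le m\}$ is the event that $\Lambda_p\le g$ everywhere. Let $U^\epsilon_s(\xi)$ be the expectation in (10) for the barrier $g_\epsilon$ on $[s,\infty)$, starting from $B_s=\xi$.

*Step 1: bounds.* The contour integrals give, for every $\nu>0$,
$$|\phi_a(\xi)|\le Ca^{-1/2}(\nu+a^{-1/2})^pe^{a\nu^2/2-\nu\xi},\tag{17}$$
and $|\psi_s(\xi)|\le Ce^{m\xi/4}$ for $\xi\ge m(1+s/2)$. In that region, the martingale $e^{mB_s/2-m^2s/8}$ dominates $e^{mB_s/4}$. By optional stopping the expectation converges absolutely, and
$$|U_s^\epsilon(\xi)|\le Ce^{m\xi/2+my'/4}.\tag{18}$$
So Theorem 4(a) extends to $g_\epsilon$ on $[a,\infty)$, with kernel $\int\phi_a(\xi+y)U^\epsilon_a(\xi)\,d\xi$. We must let $a\to0$. Call a kernel *negligible* if it is bounded by $o(1)\,e^{-my/2+my'/4}$ in this limit.

*Step 2: the maximum.* The time $T$ needed to hit a line of slope $\mu$ from a distance $D$ below it satisfies $\mathbb E[e^{-\lambda T};T<\infty]=e^{-D(\mu+\sqrt{\mu^2+2\lambda})}$. Apply this under the integral over $\Gamma$, with $\lambda=z^2/2-\mu z$. Writing $D=g(s)-\xi$, we find for $D\ge0$
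$$U^0_s(\xi)=\tilde\psi_s(\xi):=e^{-2mD}\psi_s\big(g(s)+D+y'\big),\qquad U^\epsilon_{s_0}(\xi)=e^{-2\epsilon D}\tilde\psi_{s_0}(\xi).\tag{19}$$
Use the same definition of $\tilde\psi_s$ for all real $\xi$. With $\omega=2m-z$ it reads
$$\tilde\psi_a(\xi)=\int_\Gamma\frac{dz}{2\pi i}\,z^{-p}e^{2m(z-m)+zy'}e^{\omega\xi-a\omega^2/2}.$$
Fourier inversion gives $\int\phi_a(\xi)e^{\omega\xi}d\xi=\omega^pe^{a\omega^2/2}$. Hence $\int\phi_a(\xi+y)\tilde\psi_a(\xi)\,d\xi=H_m(y,y')$, provided the integrals can be exchanged.

The exchange is immediate on $\xi\le g(a)$. On $\xi>g(a)$, (17) with $\nu=\operatorname{Re}\omega+a^{-1/2}$ gives
$$\int_{g(a)}^\infty\big|\phi_a(\xi+y)e^{\omega\xi-a\omega^2/2}\big|\,d\xi\le C(|\omega|+a^{-1/2})^p\,e^{-m/\sqrt a+(\sqrt a-y)\operatorname{Re}\omega}.$$
For small $a$ this justifies the exchange. It also shows that the region $\xi>g(a)$ contributes a negligible kernel. By (17) with $\nu=m+a^{-1/2}$ and (18), the same is true with $U_a^0$ in place of $\tilde\psi_a$. These two functions agree elsewhere, so $\mathbb P(M_p\le m)=\det(1-H_m)$.

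Since $b_p(y)\sim2^py^{p-1}e^{-y}/\Gamma(p)$ at large $y$, (16) gives $\mathbb P(M_p>0)>0$. The event $\{M_p>0\}$ is invariant under boosts. Boosts act on the Poisson processes in a mixing way, because the overlap of a bounded box with its image tends to zero. Hence $M_p>0$ almost surely.

*Step 3: bending the barrier.* The function
$$\tilde\phi_s(\xi)=\phi_s(\xi+y)-e^{2mD}\phi_s\big(g(s)+D+y\big)$$
solves the forward heat equation below $g$ and vanishes on $g$. It is bounded there for $a\le s\le s_0$, so it is propagated by Brownian motion killed at $g$. Take $\nu=2m+a^{-1/2}$ in (17) and use (18). This shows that the second term of $\tilde\phi_a$, integrated against $U_a^\epsilon-U_a^0$, gives a negligible kernel.

The Markov property at $s_0$ and (19) now yield $\mathbb P(\Lambda_p\le g_\epsilon)=\det(1-H_m^\epsilon)$, where
$$H^\epsilon_m=H_m+\int_{D>0}(e^{-2\epsilon D}-1)\,\tilde\phi_{s_0}\tilde\psi_{s_0}\,d\xi .$$
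We have $|\tilde\phi_s|\le Ce^{m(D-y)/2}$ and $|\tilde\psi_s|\le Ce^{-7mD/4+my'/4}$. The same bounds hold for their derivatives, locally uniformly in $m$ and $s$, and they justify the differentiations below. We obtain
$$\partial_\epsilon\det(1-H_m^\epsilon)\big|_{\epsilon=0}=\mathcal F_m[K_{s_0}],\qquad K_s=\int_{D>0}2D\,\tilde\phi_s\tilde\psi_s\,d\xi,$$
where $\mathcal F_m[K]=\partial_\epsilon\det(1-H_m+\epsilon K)|_{\epsilon=0}$ is linear in $K$.

Let $\mathcal L=\partial_s+\frac12\partial_\xi^2$. For smooth $Z$ with the decay above, integration by parts gives
$$\partial_s\int_{D>0}\tilde\phi_sZ\,d\xi=\int_{D>0}\tilde\phi_s\,\mathcal LZ\,d\xi+\tfrac12\,Z\,\partial_\xi\tilde\phi_s\big|_{D=0}.$$
We have $\mathcal L(2D\tilde\psi_s)=2(m-\partial_\xi)\tilde\psi_s$, and $\mathcal L$ annihilates this last function. At $D=0$ it equals $2(\psi_s'-m\psi_s)(g+y')$, while $\partial_\xi\tilde\phi_s=2(\phi_s'+m\phi_s)(g+y)$. Applying the formula twice gives
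$$\partial_s^2K_s=R_{m,s}.\tag{20}$$

*Step 4: the position.* Put $f(\tau)=(s-s_0)_+/(1+s)$ with $s=\tau/(1-\tau)$. This function is continuous and nondecreasing on $[0,1]$. Let $M^\epsilon=\max(Y_p-\epsilon f)$, so that $\{M^\epsilon\le m\}=\{\Lambda_p\le g_\epsilon\}$. The function $\epsilon\mapsto M^\epsilon$ is $1$-Lipschitz. Its one-sided derivatives at $0$ are $-f(\tau^-)$ and $-f(\tau^+)$, where $\tau^-$ and $\tau^+$ are the first and last maximizers of $Y_p$.

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. Differentiate the identity
$$\mathbb E\int_0^{M^\epsilon}\chi(m)\,dm=\int\chi(m)\,\mathbb P(M^\epsilon>m)\,dm$$
from each side of $\epsilon=0$. This gives
$$\mathbb E\big[\chi(M_p)f(\tau^\pm)\big]=\int\chi(m)\,\mathcal F_m[K_{s_0}]\,dm .$$
Thus $f(\tau^-)=f(\tau^+)$ almost surely for all rational $s_0$, and the maximizer is unique.

Differentiate twice in $s_0$, in the sense of distributions, and use (20). The pair $(M_p,\tau_p/(1-\tau_p))$ has density $(1+s)\,\mathcal F_m[R_{m,s}]$. Since $R_{m,s}$ has rank one, $\mathcal F_m[R_{m,s}]$ is the numerator in (15). Changing variables from $s$ to $\tau$ proves (15).

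The convergence of $M(t)$ and $X_M(t)$ follows from (1) and the uniqueness of $\tau_p$. The statement for integer $p$ follows from Theorem 1. ∎

As a check, $p=1$ in (16) gives the Brownian bridge law $1-e^{-2m^2}$, and $p=2$ gives $1-4m^2e^{-2m^2}-e^{-4m^2}$. Integrating (15) over $m$ at $p=2$ and $\tau=\frac12$ gives $4-7/(2\sqrt2)$, the value of the marginal density found in [1].

## Conclusion

For integer $p$, the PNG droplet with nucleation rate $2(p+h)$ is the top line of $p$ vicious walkers at every time, and its rescaled fluctuations converge almost surely to the top path of the $p$-watermelon. The finite-$p$ extremal statistics of [1] are thus exact for a growing interface. Because $p$ enters only as a rate, the construction works for every real $p>0$. It produces a curve with determinantal distribution functions, the composition rules (11) and (12), and an explicit joint law for the maximum and its position.

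We have treated only the top path and rates linear in the height. It remains to determine how many lower paths can be continued to non-integer $p$, and whether the non-intersecting excursions of [1] have a similar construction.

## References

1. J. Rambeau and G. Schehr, *EPL* **91** (2010) 60006; arXiv:1004.0141.
2. M. Prähofer and H. Spohn, *J. Stat. Phys.* **108** (2002) 1071.
3. K. Johansson, *Commun. Math. Phys.* **242** (2003) 277.
4. G. Moreno Flores, J. Quastel and D. Remenik, *Commun. Math. Phys.* **317** (2013) 363.
5. G. Schehr, *J. Stat. Phys.* **149** (2012) 385.
6. J. Baik, K. Liechty and G. Schehr, *J. Math. Phys.* **53** (2012) 083303.
7. G. B. Nguyen and D. Remenik, *Ann. Inst. H. Poincaré Probab. Stat.* **53** (2017) 2005; and *Extreme statistics of non-intersecting Brownian paths*, arXiv:1611.10294.
8. Yu. Baryshnikov, *Probab. Theory Relat. Fields* **119** (2001) 256; J. Gravner, C. A. Tracy and H. Widom, *J. Stat. Phys.* **102** (2001) 1085.
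9. N. O'Connell and M. Yor, *A representation for non-colliding random walks*, *Electron. Commun. Probab.* **7** (2002) 1.
10. K. Johansson, *Ann. Math.* **153** (2001) 259.
11. A. Borodin and G. Olshanski, *Markov processes on partitions*, *Probab. Theory Relat. Fields* **135** (2006) 84.
12. P. J. Forrester and N. S. Witte, *Commun. Math. Phys.* **219** (2001) 357.
13. A. Deaño and N. Simm, *Characteristic polynomials of complex random matrices and Painlevé transcendents*, *Int. Math. Res. Not.* (2022) 210.
14. K. Matetski, J. Quastel and D. Remenik, *Polynuclear growth and the Toda lattice*, arXiv:2209.02643.
15. J. Propp, *Theoret. Comput. Sci.* **303** (2003) 267; A. Borodin and V. Gorin, *Adv. Math.* **220** (2009) 1739.
16. I. Corwin, J. Quastel and D. Remenik, *Commun. Math. Phys.* **317** (2013) 347.
17. G. Barraquand, P. Le Doussal and A. Rosso, *Phys. Rev. E* **101** (2020) 040101.
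18. S. Karlin and J. McGregor, *Pacific J. Math.* **9** (1959) 1141.
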